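# The Sharp High-Dimensional Exponent for Non-Adaptive Segal-Bargmann Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sup-norm recovery of a Hermite-Sobolev function of smoothness $s$ on $\mathbb R^n$ from $L$ exact values of its Segal-Bargmann transform. The complex sampling points may be random but are not adaptive. The error is measured relative to the largest sup-norm in the class. We fix the Gaussian parameter and the ratio $s/n>1/2$, and take $n$ large and $L\le e^{cn}$. The optimal error is then $L^{-\gamma}$ for an explicit exponent $\gamma$, up to factors $n^2$ and $L^{\varepsilon}$. The Monte-Carlo exponent $1/2$ is attained above the threshold
$$s/n=\log(1+\sqrt2)/\sqrt2=0.6232\ldots$$
and is impossible below it. Non-adaptive real samples cannot attain it for $s/n<0.7603\ldots$, and deterministic linear measurements attain no positive exponent. The exponent $\gamma$ also governs the solution of $-\Delta u+u=f$ when the Gaussian parameter is at most one.

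## 1. Introduction

Let $a>0$ and $s>n/2$. Let $\mathcal U$ be the set of real functions on $\mathbb R^n$ with
$$\|(I-\Delta+4a^2|x|^2)^{s/2}f\|_{L^2}\le1 .$$
The neural operator of Xu, Castrillón-Candás, Kon and Bai [1] encodes an input $f$ by the values of its Segal-Bargmann transform $\mathcal B_af$ at $L$ complex points, called probes. Their Theorems 5.4 and 5.5 state dimension-free sup-norm bounds of order $L^{-1/2}$. The constants grow with the number $M$ of retained Hermite modes. For a general $f\in\mathcal U$ there is also a truncation term that does not decrease with $L$.

A comparison across dimensions needs a normalization. Put $e_0=\sup_{f\in\mathcal U}\|f\|_\infty$. The proof of [1, Lemma 5.1] gives $e_0\le(4\pi)^{-n/4}$ for $s\ge n/2+2$. The zero function therefore has absolute error at most $L^{-1/2}$ until $L$ is exponentially large. For this reason we divide all errors by $e_0$.

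**Question:** Suppose that the probe values are exact, and that the law of the probes and the decoder can be chosen freely. What is the largest $\gamma$ for which relative error $\mathrm{poly}(n)\,L^{-\gamma}$ is attainable in high dimension?

The answer depends on $(n,s,a)$ only through the unique $\sigma>0$ with
$$s=\frac n2\,\sigma\coth\sigma+\frac{\sigma}{4a}.\tag{1}$$
Our theorems hold in the following range.

**Assumption R.** A compact interval $\mathcal J\subset(0,\infty)$ and a number $\varepsilon>0$ are fixed. We assume $\sigma\in\mathcal J$ and $2\le L\le e^{cn}$, where $c=c(\mathcal J,\varepsilon)>0$ is sufficiently small.

Throughout, $c$ and $C$ are positive constants depending only on $\mathcal J$ and $\varepsilon$. Let $\mathcal E_L$ be the smallest worst-case expected relative error of a method with $L$ non-adaptive probes. Under Assumption R we prove the following.

(a) For the explicit function $\gamma$ of Definition 3.3, Theorems 5.1 and 5.2 give
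$$c\,L^{-\gamma(\sigma)-\varepsilon}\le\mathcal E_L\le C\,n^2L^{-\gamma(\sigma)+\varepsilon}.$$
The upper bound is attained by a linear method. The lower bound covers every joint law of the probes and every decoder, including neural networks of any size.

(b) We have $\gamma(\sigma)=1/2$ exactly when $\sigma\ge\sigma_c:=\log(1+\sqrt2)$. If $\mathcal J\subset(\sigma_c,\infty)$, then $\mathcal E_L\le Cn^2L^{-1/2}$, with no factor $M$ and no truncation term. For fixed $\sigma<\sigma_c$, every bound $Cn^pL^{-1/2}$ fails when $L$ is a sufficiently large power of $n$. For fixed $a$ and $n\to\infty$, the transition is at $s/n=0.6232\ldots$.

(c) With $L$ non-adaptive values of $f$ itself, the relative error is at least $cL^{-\gamma_{\mathbb R}(\sigma)-\varepsilon}$, where
$$\gamma_{\mathbb R}(\sigma)=\tfrac12\min\{1,\log_2\cosh\sigma\}.$$
At $\sigma_c$ this exponent is $1/4$, while complex probes have exponent $1/2$.

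(d) With $L$ deterministic linear measurements of any kind, the relative error is at least $cL^{-\varepsilon}$. This applies in particular to truncation to a fixed set of Hermite modes.

(e) For $a\le1$, the bounds in (a) also hold for recovering the solution of $-\Delta u+u=f$, with an additional factor $n^{-2}$ in the lower bound.

Exact probe values are the error-free case of Assumption B in [1]. The inequalities there concern absolute error at fixed $M$, and our results show how far they can be strengthened. We do not treat adaptive probes or $L>e^{cn}$, and we do not optimize the power of $n$.

The proofs reduce the problem to entire functions of one variable, measured in both $L^1$ and $L^2$ of an elliptic Gaussian law. The algorithm uses a basis that is orthogonal for two Gaussian weights at once. The lower bound takes a square root of the generating function of that basis and multiplies copies placed in nearly orthogonal directions.

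Earlier work is discussed in §2. The Gaussian model and the exponent are introduced in §3, and the problem setting and the algorithm in §4. We prove the theorems in §5 and tabulate the exponents in §6. The Appendix locates the Hermite degrees that matter for the sup-norm.

## 2. Related Work in Randomized Recovery

### 2.1. Sampling in phase space

The closest work is [1], which draws probes from a Christoffel density and decodes in a fixed Hermite subspace. The sequel [2] applies this representation to bosonic tomography and bounds the number of copies of a state needed for fidelity estimation. Levie and Avron [3] analyze Monte-Carlo discretizations of continuous frames, including the short-time Fourier transform.

### 2.2. Monte-Carlo methods in high dimension

Building on Mathé [4], Kunsch [5] showed that randomization can remove the curse of dimensionality for uniform approximation in periodic Hilbert spaces. His measurements are Gaussian linear functionals that mix all Fourier coefficients. Kunsch and Wnuk [6] give sharp non-adaptive bounds for vectors, again with general linear measurements. Here only point values of one entire function are available, and this restriction produces the transition in (b).

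Hinrichs [7] obtained the Monte-Carlo rate from point values for a single integral over a space with a nonnegative kernel. Fasshauer, Hickernell and Woźniakowski [8] found that deterministic $L^2$-approximation with isotropic Gaussian kernels is quasi-polynomially, but not polynomially, tractable in relative error. Statement (d) is analogous to their negative result. General comparisons between adaptive and non-adaptive methods are in [9].

### 2.3. Tools

Averaging over inputs to bound randomized methods goes back to Bakhvalov, and Heinrich [10] used Gaussian inputs for this purpose. The proof of (d) is a standard trace argument; compare [5, Proposition 2.7]. Orthogonality of Hermite polynomials for elliptic Gaussian weights is due to van Eijndhoven and Meyers [11]; see also [12]. Doubly orthogonal systems go back to Bergman [13]. To our knowledge, the exponent $\gamma$, its threshold and the product construction in Proposition 5.2 are new.

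## 3. The Segal-Bargmann Transform and an Elliptic Gaussian Model

The substitutions $x\mapsto\sqrt{2a}\,x$ and $z\mapsto\sqrt a\,z$ turn $\mathcal B_a$ into a multiple of the standard transform and leave relative errors unchanged. We use these variables except in §5.3. For background see [14].

**Definition 3.1.** Let $h_\beta$ be the orthonormal Hermite functions. Set $\mathcal Bf(z)=\int\mathcal K(z,x)f(x)\,dx$, where
$$\mathcal K(z,x)=\pi^{-n/4}e^{-z\cdot z/2-|x|^2/2+\sqrt2\,z\cdot x}=\sum_\beta\frac{z^\beta}{\sqrt{\beta!}}\,h_\beta(x).$$
The map $\mathcal B$ is unitary onto the Fock space $\mathcal F^2$ of entire functions in $L^2(\pi^{-n}e^{-|z|^2}dz)$. For $f=\sum c_\beta h_\beta$ and $0<q<1$, put
$$\|f\|_s^2=\sum(|\beta|+\lambda)^s|c_\beta|^2,\qquad \lambda=\frac n2+\frac1{4a},\qquad \|f\|_{(q)}^2=\sum q^{-|\beta|}|c_\beta|^2 .$$

After multiplication by a constant, $\mathcal U$ is the real unit ball of $\|\cdot\|_s$. We write $f_d$ for the part of $f$ with $|\beta|=d$. Mehler's formula reads
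$$\sum_\beta q^{|\beta|}h_\beta(x)^2=m_q^2\,e^{-\frac{1-q}{1+q}|x|^2},\qquad m_q=\big(\pi(1-q^2)\big)^{-n/4}.\tag{2}$$

In the rest of this section $\sigma>0$ is a free parameter and $q=e^{-\sigma}$. All estimates are uniform for $\sigma$ in compact subsets of $(0,\infty)$.

**Definition 3.2.** Let $\kappa\in\{0,q\}$. Let $\zeta=X+iY$, where $X,Y$ are independent centered Gaussians of variances $(1-\kappa)/2$ and $(1+\kappa)/2$. Let $Z\in\mathbb C^n$ have independent coordinates with this law. Write $\|\cdot\|_p$ for the corresponding $L^p$ norms, and let $\mathcal A_n$ be the space of entire functions with $\|\Phi\|_2<\infty$. Define
$$T\Phi(v)=e^{-(\cosh\sigma-\kappa)|v|^2/2}\;\mathbb E\big[\Phi(Z)e^{v\cdot\bar Z}\big],\qquad v\in\mathbb R^n .$$
We take $\kappa=q$ unless stated otherwise.

**Lemma 3.1.** *For complex $f$ with $\|f\|_{(q)}<\infty$, let $F=\mathcal Bf$ and*
$$\Phi(Z)=\pi^{-n/4}(1-q^2)^{-n/2}\exp\Big(\frac{q\,Z\cdot Z}{2(1-q^2)}\Big)\,F\Big(\frac{Z}{\sqrt{q(1-q^2)}}\Big).\tag{3}$$

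*(i) The map $f\mapsto\Phi$ is a bijection onto $\mathcal A_n$. Moreover $\|\Phi\|_2=m_q\|f\|_{(q)}$ and $f(x)=T\Phi(x/\sqrt{\sinh\sigma})$.*

*(ii) If $f=f_d$, then $\||Z|\Phi\|_2^2\le(n+d)\|\Phi\|_2^2$.*

*(iii) If $0\le\mu<1/(1-q)$, the functions $e^{t\zeta+\mu\zeta^2/2}$, $t\in\mathbb C$, span a dense subspace of $\mathcal A_1$.*

*Proof.* The function $\tilde F(z)=F(z/\sqrt q)$ has Fock norm $\|f\|_{(q)}$. The variable $z=Z/\sqrt{1-q^2}$ has density
$$\pi^{-n}(1-q^2)^{n/2}\,|e^{-qz\cdot z/2}|^2e^{-|z|^2},$$
and $\Phi(Z)=\pi^{-n/4}(1-q^2)^{-n/2}e^{qz\cdot z/2}\tilde F(z)$. This gives bijectivity and the norm identity. It also gives (ii), since inserting $|z|^2$ multiplies the squared Fock norm of a homogeneous polynomial of degree $d$ by $n+d$.

For $v=x/\sqrt{\sinh\sigma}$ we have $v\cdot\bar Z=\sqrt{2q}\,x\cdot\bar z$. Since $\cosh\sigma-q=\sinh\sigma$,
$$T\Phi(v)=\int\tilde F(z)\,\mathcal K(\sqrt q\,\bar z,x)\,\pi^{-n}e^{-|z|^2}dz=\sum c_\beta h_\beta(x).$$

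In (iii), the corresponding functions $\tilde F$ are multiples of $e^{t'z+\mu'z^2/2}$, where $t'\in\mathbb C$ and $\mu'=(1-q^2)\mu-q\in(-1,1)$. Up to constants these are the transforms of $e^{-\rho x^2+t''x}$, with $\rho>0$ fixed and $t''\in\mathbb C$. That family is complete in $L^2(\mathbb R)$ by injectivity of the Fourier transform. ∎

The next facts hold for both values of $\kappa$. Define $H_k$ by $e^{t\zeta+\kappa t^2/2}=\sum H_k(\zeta)t^k/\sqrt{k!}$. Since $\mathbb E|\zeta|^2=1$ and $\mathbb E\zeta^2=-\kappa$, the products $H_\beta$ are orthonormal. They form a basis of $\mathcal A_n$, by Lemma 3.1(iii) when $\kappa=q$. The generating function gives
$$TH_\beta(v)=e^{-|v|^2\cosh\sigma/2}\,v^\beta/\sqrt{\beta!}.$$
Thus $T$ maps the unit ball of $\mathcal A_n$ onto the set
$$\mathcal M=\big\{e^{-|v|^2\cosh\sigma/2}\,G(v):\ \|G\|_{\mathcal F^2}\le1\big\},$$
which does not depend on $\kappa$. Here and below $\cosh\sigma/2$ means $(\cosh\sigma)/2$. In particular,
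$$|T\Phi(v)|\le e^{-(\cosh\sigma-1)|v|^2/2}\|\Phi\|_2 .\tag{4}$$

The law of $Z$ is invariant under real rotations. For a real unit vector $\theta$, put $\Phi_\theta(\zeta)=\mathbb E[\Phi(Z)\mid\theta\cdot Z=\zeta]$. Rotating $\theta$ to a coordinate vector and expanding in the $H_\beta$ gives
$$\Phi_\theta\in\mathcal A_1,\qquad\|\Phi_\theta\|_2\le\|\Phi\|_2,\qquad T\Phi(r\theta)=T\Phi_\theta(r).\tag{5}$$

**Definition 3.3.** Let $\mu$ be the positive root of $q\mu^2+3\mu=2q/(1-q^2)$, and set
$$A=\frac1{1-q},\quad B=\frac1{1+q},\quad A_0=\frac{1+q^2}{q(1-q^2)},\quad b=\frac12\Big(\frac1{B+\mu}-\frac1{A-\mu}\Big),$$
$$\alpha_0=b+\frac1{A_0-\mu},\qquad\alpha_1=b+\frac1{A-\mu},\qquad\alpha_2=b+\frac1{2A-\mu}.$$
The exponent is
$$\gamma(\sigma)=\frac12\min\Big\{1,\ \frac{\log(\alpha_1/\alpha_0)}{\log(\alpha_1/\alpha_2)}\Big\}.$$

Since $A-B=2q/(1-q^2)$, we have $\mu<(A-B)/3$, and hence $b>0$. Also $A_0>A$, so $\alpha_0,\alpha_2<\alpha_1$. Therefore $\gamma$ is positive and continuous. It equals $1/2$ exactly when $A_0\ge2A$, that is, when $q\le\sqrt2-1$, or $\sigma\ge\sigma_c$.

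The equation for $\mu$ is equivalent to $A(B+\mu)(2B+\mu)=B(A-\mu)(2A-\mu)$. It is chosen so that the identity
$$\alpha_p=b+\frac1{pA-\mu}=\frac1{pB+\mu}-b\tag{6}$$
holds for $p=2$ as well as $p=1$.

Put $Q(\zeta)=AX^2+BY^2$, so that the density of $\zeta$ is a multiple of $e^{-Q}$. For $t=t_1+it_2$ let
$$g_t(\zeta)=\exp\big(t\zeta+bt^2/2+\mu\zeta^2/2\big).$$
Completing squares and using (6) gives, for $p=1,2$,
$$|g_t|\,e^{-pQ/2}=e^{\alpha_p|t|^2/2}\exp\Big(-\frac{((pA-\mu)X-t_1)^2}{2(pA-\mu)}-\frac{((pB+\mu)Y+t_2)^2}{2(pB+\mu)}\Big).\tag{7}$$
Integrating, we obtain
$$\|g_t\|_2=\|g_0\|_2\,e^{\alpha_1|t|^2/2},\qquad\|g_t\|_1=\|g_0\|_1\,e^{\alpha_2|t|^2/2}.\tag{8}$$

We also need the action of $T$ on these functions. We have $T(e^{t\zeta})(r)=e^{-r^2\cosh\sigma/2+tr-qt^2/2}$. Replace $t$ by $t+\sqrt\mu\,\xi$ and average over a standard real Gaussian $\xi$. With $\Gamma=(1-q^2)(A_0-\mu)/2>0$, the result is
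$$\begin{aligned}\sqrt{1+q\mu}\;T\big(e^{t\zeta+\mu\zeta^2/2}\big)(r)&=\exp\Big(-\frac{r^2\cosh\sigma}2+\frac{\mu r^2+2tr-qt^2}{2(1+q\mu)}\Big)\\&=\exp\Big(\frac{t^2}{2(A_0-\mu)}-\frac{(\Gamma r-t)^2}{2\Gamma(1+q\mu)}\Big).\end{aligned}\tag{9}$$

Finally, let $\alpha'=1/(q^{-1}+\mu)-b$ and $\alpha_*=\max\{\alpha_0,\alpha'\}$. Since $q^{-1}>2B$, (6) shows that $\alpha'<\alpha_2$. Hence $\alpha_*=\alpha_0\ge\alpha_2$ for $\sigma\le\sigma_c$, and $\alpha_*<\alpha_2$ for $\sigma>\sigma_c$.

**Lemma 3.2.** *There are an orthonormal basis $(\varphi_k)$ of $\mathcal A_1$ and functions $\chi_k:\mathbb C\to\mathbb C$ such that $\langle\varphi,\varphi_k\rangle=\mathbb E[\varphi\chi_k]$ for all $\varphi\in\mathcal A_1$, and*
$$\|T\varphi_k\|_\infty\le C(k+1)^{1/4}\Big(\frac{\alpha_*}{\alpha_1}\Big)^{k/2},\qquad\|\chi_k\|_\infty+\operatorname{Lip}\chi_k\le C(k+1)^{3/4}\Big(\frac{\alpha_1}{\alpha_2}\Big)^{k/2}.$$

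*Proof.* Define $\varphi_k$ by $g_t=\|g_0\|_2\sum_k(\sqrt{\alpha_1}\,t)^k\varphi_k/\sqrt{k!}$. A function holomorphic in $t$ and antiholomorphic in $t'$ is determined by its values at $t=t'$. So (7) gives
$$\mathbb E[g_t\overline{g_{t'}}]=\|g_0\|_2^2\,e^{\alpha_1t\bar t'},\qquad\mathbb E[g_t\overline{g_{t'}}e^{-Q}]=\rho_0\|g_0\|_2^2\,e^{\alpha_2t\bar t'}$$
with $\rho_0=\rho_0(\sigma)>0$. Comparing coefficients shows that the $\varphi_k$ are orthonormal and that
$$\mathbb E[\varphi_j\overline{\varphi_k}\,e^{-Q}]=\rho_0(\alpha_2/\alpha_1)^k\delta_{jk}.$$
They are complete by Lemma 3.1(iii). Thus $\chi_k=\rho_0^{-1}(\alpha_1/\alpha_2)^k\,\overline{\varphi_k}\,e^{-Q}$ reproduces the $k$-th coefficient.

Maximizing the modulus of (9) over $r\in\mathbb R$ gives
$$\|Tg_t\|_\infty\le e^{(\alpha_0t_1^2+\alpha't_2^2)/2}\le e^{\alpha_*|t|^2/2}.$$
The gradient of $g_te^{-Q}$ is at most $C(|t|+|\zeta|)|g_t|e^{-Q}$. By (7), both $g_te^{-Q}$ and its gradient are therefore bounded by $C(1+|t|)e^{\alpha_2|t|^2/2}$. The two estimates now follow from Stirling's formula and Cauchy's inequality on the circles $|t|^2=(k+1)/\alpha_*$ and $|t|^2=(k+1)/\alpha_2$. ∎

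## 4. The Problem Setting and the Algorithm

### 4.1. The problem setting

A *method with $L$ probes* draws $(z_1,\dots,z_L)$ from a law that does not depend on $f$. It returns a function $\hat f$ that depends measurably on the points, the values $\mathcal Bf(z_l)$ and further independent randomness. We define
$$\mathcal E_L=\frac1{e_0}\,\inf_{\text{methods}}\ \sup_{f\in\mathcal U}\ \mathbb E\|f-\hat f\|_\infty .$$
We define $\mathcal E_L^{\rm real}$ in the same way from values $f(x_l)$ at random points of $\mathbb R^n$. We define $\mathcal E_L^{\rm det}$ from $L$ fixed real linear functionals.

From now on $\sigma$ is given by (1). For real $d>0$ put
$$\sigma_d=\tfrac12\log(1+n/d),\qquad q_d=e^{-\sigma_d},\qquad w(d)=(d+\lambda)^{-s/2}q_d^{-d/2}m_{q_d},$$
and define $w(0)$ by continuity. By (2) and Cauchy-Schwarz,
$$\|f_d\|_\infty\le m_{q_d}\|f_d\|_{(q_d)}=w(d)\|f_d\|_s.\tag{10}$$
Let $d_*$ satisfy $\sigma_{d_*}=\sigma$, and put $w_*=w(d_*)$. For $0<\delta\le\frac12\min\mathcal J$ let
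$$I=\{d\in\mathbb N:|\sigma_d-\sigma|\le\delta\}.$$

**Lemma 4.1.** *Let $\sigma\in\mathcal J$ and $n\ge n_0(\mathcal J,\delta)$. With constants depending only on $\mathcal J$ and $\delta$:*

*(i) $I\subset[cn,Cn]$, $w(d)\le w_*$ for all $d$, and $\sum_{d\notin I}w(d)^2\le e^{-cn}w_*^2$.*

*(ii) In the variable $v=x/\sqrt{\sinh\sigma}$, every $f\in w_*\mathcal M$ has $\|f\|_s\le1$.*

*(iii) $w_*\le e_0\le Cw_*$.*

The proof is in the Appendix. We will choose $\delta$ in terms of $\mathcal J$ and $\varepsilon$. Assumption R then guarantees $n\ge n_0$.

### 4.2. The algorithm

*Step 0: Parameters.* Fix large constants $C_1$ and $C_2$. Let $R=\lceil C_2n\rceil>\max I$ and $m=\lfloor L/(R|I|)\rfloor$. If $m=0$, return zero. Otherwise carry out Steps 1–3 for each $d\in I$, using the objects of §3 with parameter $\sigma_d$.

*Step 1: Complex grids.* Draw independent copies $Z_1,\dots,Z_m$ of $Z$, and put $z_l=Z_l/\sqrt{q_d(1-q_d^2)}$. Read $F=\mathcal Bf$ at the vertices $e^{2\pi ij/R}z_l$, $0\le j<R$, of $m$ regular polygons.

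*Step 2: Encoder.* If $|Z_l|^2>C_1n$, put $y_l=0$. Otherwise let $y_l$ be the right side of (3) at $Z_l$, with $F(z_l)$ replaced by
$$\frac1R\sum_{j=0}^{R-1}e^{-2\pi ijd/R}F(e^{2\pi ij/R}z_l).$$

*Step 3: Decoder.* Let $K\ge1$ be the least integer with $(\alpha_1/\alpha_2)^K\ge m$. For $r\ge0$ and a real unit vector $\theta$, set
$$\widehat T_d(r,\theta)=\sum_{k<K}\Big(\frac1m\sum_{l=1}^my_l\,\chi_k(\theta\cdot Z_l)\Big)T\varphi_k(r).\tag{11}$$

*Step 4: Output.* Return
$$\hat f(x)=\operatorname{Re}\sum_{d\in I}\widehat T_d\big(|x|/\sqrt{\sinh\sigma_d},\ x/|x|\big),$$
using any fixed direction at $x=0$.

## 5. $L^\infty$-Convergence and Matching Lower Bounds

### 5.1. Convergence with complex probes

**Proposition 5.1.** *Let the parameter $\sigma$ of §3 range over a compact subset of $(0,\infty)$. Let $\Phi\in\mathcal A_n$, and suppose $\mathbb E|y_l-\Phi(Z_l)|\le\Delta$ for all $l$. Then the estimator $\widehat T$ in (11) satisfies*
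$$\mathbb E\sup_{r,\theta}|T\Phi(r\theta)-\widehat T(r,\theta)|\le C\,m^{-\gamma(\sigma)}\log^2(2m)\,\big(\|(1+|Z|)\Phi\|_2+\sqrt m\,\Delta\big).$$
*On compact subsets of $(\sigma_c,\infty)$ the logarithm can be omitted.*

*Proof.* Let $\chi$ be $1$-Lipschitz and bounded by $1$. We first show that
$$\mathbb E\sup_\theta\Big|\frac1m\sum_l\Phi(Z_l)\chi(\theta\cdot Z_l)-\mathbb E[\Phi(Z)\chi(\theta\cdot Z)]\Big|\le\frac C{\sqrt m}\|(1+|Z|)\Phi\|_2.\tag{12}$$
We treat the real part; the imaginary part is identical. By Gaussian symmetrization [16], it suffices to bound $m^{-1}\mathbb E\sup_\theta|W_\theta|$, where
$$W_\theta=\sum_l\xi_l\operatorname{Re}\big(\Phi(Z_l)\chi(\theta\cdot Z_l)\big)$$
and the $\xi_l$ are independent standard Gaussians. Condition on the $Z_l$. The increments of $W$ have variance at most that of the increments of the linear process
$$\theta\cdot\sum_l|\Phi(Z_l)|\,(\xi_l'\operatorname{Re}Z_l+\xi_l''\operatorname{Im}Z_l),$$
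with further independent standard Gaussians $\xi_l',\xi_l''$. The Sudakov-Fernique inequality [16] says that the expected suprema of centered Gaussian processes are ordered in the same way. Hence
$$\mathbb E\sup_\theta W_\theta\le\Big(\sum_l|\Phi(Z_l)|^2|Z_l|^2\Big)^{1/2}.$$
Also $\mathbb E\sup|W_\theta|\le2\,\mathbb E\sup W_\theta+\mathbb E|W_{\theta_0}|$ for any fixed $\theta_0$. Averaging over the $Z_l$ proves (12).

By (5) and Lemma 3.2,
$$T\Phi(r\theta)=\sum_k\mathbb E[\Phi(Z)\chi_k(\theta\cdot Z)]\;T\varphi_k(r),$$
and each coefficient has modulus at most $\|\Phi\|_2$. Replacing $\Phi(Z_l)$ by $y_l$ adds at most $\Delta$ to (12). The expected error is therefore at most
$$C\Big(\frac{\|(1+|Z|)\Phi\|_2}{\sqrt m}+\Delta\Big)\sum_{k<K}(k+1)\Big(\frac{\alpha_*}{\alpha_2}\Big)^{k/2}+CK^{1/4}\Big(\frac{\alpha_*}{\alpha_1}\Big)^{K/2}\|\Phi\|_2 .$$
Here $K\le C\log(2m)$ and $(\alpha_1/\alpha_2)^K\asymp m$.

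If $\sigma\le\sigma_c$, then $\alpha_*=\alpha_0\ge\alpha_2$. Both $m^{-1/2}(\alpha_0/\alpha_2)^{K/2}$ and $(\alpha_0/\alpha_1)^{K/2}$ are of order $m^{-\gamma}$, which gives the claim.

If $\sigma>\sigma_c$, then $\alpha_*<\alpha_2$. The sum is at most $K^2$, and $(\alpha_*/\alpha_1)^{K/2}\le m^{-1/2}(\alpha_*/\alpha_2)^{K/2}$. When $\alpha_*/\alpha_2$ stays away from $1$, both the sum and $K^{1/4}(\alpha_*/\alpha_2)^{K/2}$ are bounded. ∎

**Theorem 5.1.** *Under Assumption R,*
$$\mathcal E_L\le Cn^2L^{-\gamma(\sigma)+\varepsilon}.$$
*If moreover $\mathcal J\subset(\sigma_c,\infty)$, then $\mathcal E_L\le Cn^2L^{-1/2}$.*

*Proof.* Since $\mathcal E_L\le1$, we may assume $\varepsilon<\gamma(\sigma)$ and $m\ge1$. Then $m\ge cL/n^2$. Choose $\delta$ so that $\gamma(\sigma_d)\ge\gamma(\sigma)-\varepsilon/2$ for $d\in I$. For the second assertion, also require $\min\mathcal J-\delta>\sigma_c$.

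Let $f\in\mathcal U$ and $d\in I$. Let $\Phi_d$ correspond to $f_d$ under Lemma 3.1 with parameter $\sigma_d$. By (10) and Lemmas 3.1 and 4.1,
$$\|\Phi_d\|_2\le w_*\|f_d\|_s,\qquad\|(1+|Z|)\Phi_d\|_2\le C\sqrt n\,w_*\|f_d\|_s .$$

We claim that $\mathbb E|y_l-\Phi_d(Z_l)|\le2e^{-n}w_*$. Take $C_1$ so large that $\mathbb P(|Z|^2>C_1n)\le e^{-2n}$. By Cauchy-Schwarz, this event contributes at most $e^{-n}w_*$.

Outside this event, $|z_l|^2\le C_3n$, and the factor multiplying $F$ in (3) has modulus at most $\pi^{-n/4}e^{C_3n}$. The constant $C_3$ does not depend on $C_2$. Writing $F_k=\mathcal Bf_k$, the average in Step 2 equals $F_d(z_l)+\sum_{j\ge1}F_{d+jR}(z_l)$. By Cauchy-Schwarz,
$$\Big|\sum_{j\ge1}F_{d+jR}(z_l)\Big|\le(d+\lambda)^{-s/2}\Big(\sum_{k\ge R}\frac{(C_3n)^k}{k!}\Big)^{1/2}\le(d+\lambda)^{-s/2}e^{-(C_3+1)n}$$
once $C_2$ is large. Since $\pi^{-n/4}(d+\lambda)^{-s/2}\le w(d)\le w_*$, the claim follows.

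Apply Proposition 5.1 for each $d\in I$. We have $\sum_{d\in I}\|f_d\|_s\le\sqrt{|I|}\le C\sqrt n$ and $\sqrt m\,e^{-n}\le1$. The degrees outside $I$ are controlled by (10) and Lemma 4.1(i). Altogether,
$$\mathbb E\|f-\hat f\|_\infty\le Cn\,m^{-\gamma(\sigma)+\varepsilon}w_*+e^{-cn}w_* .$$
Under the second hypothesis the power of $m$ is $-1/2$. If the constant in Assumption R is small enough, the last term is at most $L^{-1/2}w_*$. We conclude using $m\ge cL/n^2$ and $w_*\le e_0$. ∎

### 5.2. Lower bounds

It suffices to bound the absolute error on $\mathcal M$ from below. Indeed, a method for real inputs can be applied to the real and imaginary parts of $f\in w_*\mathcal M$. Both lie in $\mathcal U$ by Lemma 4.1. For probes, this requires reading $\mathcal Bf$ at $z_l$ and at $\bar z_l$. The number of measurements and the error at most double, and $e_0\le Cw_*$.

Write $f=T\Phi$. With $\kappa=q$, a value of $\mathcal Bf$ is equivalent to a value of $\Phi$, by (3). With $\kappa=0$, we have $T\Phi(v)=e^{-|v|^2\cosh\sigma/2}\Phi(v)$, so a value of $f$ is equivalent to a value of $\Phi$ at a real point. One argument therefore covers both kinds of samples.

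Let $\zeta'=\rho\zeta+\sqrt{1-\rho^2}\,\zeta''$, where $\zeta''$ is an independent copy of $\zeta$. Put $U_\rho\omega(\zeta)=\mathbb E[\omega(\zeta')\mid\zeta]$. The generating function gives $U_\rho H_k=\rho^kH_k$. Nelson's hypercontractive inequality [15, Chapter 5] states that
$$\|U_\rho\omega\|_{p'}\le\|\omega\|_p\quad\text{if }1<p\le p'\text{ and }\rho^2\le\frac{p-1}{p'-1}.$$
For $|\rho|\le\eta\le1/2$ it has the following consequences:
$$\|\omega\|_4\le3^{D/2}\|\omega\|_2\quad\text{if }\omega\in\operatorname{span}(H_0,\dots,H_D),\tag{13}$$
$$\|U_\rho\omega\|_4\le(\sqrt3\,\eta)^D\|\omega\|_2\quad\text{if }\omega\in\mathcal A_1,\ \omega\perp H_0,\dots,H_{D-1},\tag{14}$$
$$\|\psi(\zeta)\omega(\zeta')\|_2\le\|\psi\|_{2+2\eta}\|\omega\|_{2+2\eta}.\tag{15}$$
The first two use $(p,p')=(2,4)$. The third uses Hölder's inequality and $(p,p')=(1+\eta,1+1/\eta)$, applied to $|\omega|^2$. Hölder's inequality also gives
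$$\|\psi\|_{2+2\eta}\le\|\psi\|_2^{1-2\eta}\|\psi\|_4^{2\eta}.\tag{16}$$

**Proposition 5.2.** *Let $\kappa\in\{0,q\}$, $0<\eta\le1/2$ and $2L\le e^{\eta^2n/4}$. Let $\psi,\omega\in\mathcal A_1\cap L^4$ with $\omega\perp H_0,\dots,H_{D-1}$. Suppose that*
$$\tau:=\|T(\psi\omega)\|_\infty\ge4L(\sqrt3\,\eta)^D\|\psi\|_4\|\omega\|_2>0.\tag{17}$$
*Then every randomized method using $L$ non-adaptive values of $\Phi\in\mathcal A_n$ satisfies*
$$\sup_{\|\Phi\|_2\le1}\mathbb E\|T\Phi-\hat f\|_\infty\ge\frac{c_0\,\tau}V,\qquad V=\|\psi\omega\|_2+\sqrt{2L}\,\|\psi\|_{2+2\eta}\|\omega\|_{2+2\eta},$$
*where $c_0>0$ is an absolute constant.*

*Proof.* Let $N=2L$. Choose real unit vectors $\theta_1,\dots,\theta_N$ with $|\theta_i\cdot\theta_j|\le\eta$ for $i\ne j$. They exist by a union bound, since two normalized random sign vectors violate this with probability at most $2e^{-\eta^2n/2}$.

Let $\iota$ be uniform on $\{1,\dots,N\}$, and let $\xi$ be an independent standard complex Gaussian vector in $\mathbb C^N$. Consider the random input
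$$\Phi(z)=\psi(\theta_\iota\cdot z)\sum_{j=1}^N\xi_j\,\omega(\theta_j\cdot z).$$
By (15), $\mathbb E\|\Phi\|_2^2\le V^2$.

By (4) there is $r\in\mathbb R$ with $|T(\psi\omega)(r)|=\tau$. By (5),
$$T\Phi(r\theta_\iota)=(\mathsf M\xi)_\iota,\qquad\mathsf M_{ij}=T\big(\psi\,U_{\theta_i\cdot\theta_j}\omega\big)(r).$$
The diagonal entries of $\mathsf M$ are equal and have modulus $\tau$. By (4), (14) and (17), all other entries have modulus at most $\tau/(2N)$. Thus every singular value of $\mathsf M$ is at least $\tau/2$, and every row has squared norm at most $2\tau^2$.

Condition on the points $z_1,\dots,z_L$ and on the other randomness of the method. Let $\Pi$ be the orthogonal projection onto the kernel of the $L\times N$ matrix $(\omega(\theta_j\cdot z_l))_{l,j}$. Its rank is at least $L$. Because the points are non-adaptive, $\Pi$ does not depend on $\iota$ or $\xi$.

The data are determined by $\iota$ and $(I-\Pi)\xi$. Given these, $T\Phi(r\theta_\iota)$ is a circular complex Gaussian about its mean. Its variance $v_\iota^2$ is the squared norm of row $\iota$ of $\mathsf M\Pi$. We have
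$$\frac1N\sum_iv_i^2=\frac{\|\mathsf M\Pi\|_{\rm HS}^2}N\ge\frac{\tau^2}8,\qquad v_i^2\le2\tau^2 .$$
Hence $v_\iota\ge\tau/4$ with probability at least $1/32$.

A circular Gaussian of variance $v^2$ lies at distance at least $v$ from any given point with probability at least $e^{-1}$. So any estimate of $T\Phi$ has sup-norm error at least $\tau/4$ with probability greater than $1/100$. Meanwhile $\mathbb P(\|\Phi\|_2>20V)\le1/400$. Apply the method to $\Phi/(20V)$. With probability at least $3/400$, this input lies in the unit ball and the error is at least $\tau/(80V)$. ∎

The next lemma supplies a function $\psi$ for which this bound matches the algorithm.

**Lemma 5.1.** *Let $\kappa=q$. For every even $k\ge2$ there is $\psi\in\mathcal A_1$ with*
$$\|\psi\|_4\le C,\qquad\|\psi\|_2^2\le C(\alpha_2/\alpha_1)^k,\qquad\|T(\psi^2)\|_\infty\ge ck^{-2}(\alpha_0/\alpha_1)^k .$$

*Proof.* Let
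$$G_t(\zeta)=e^{t\zeta+bt^2+\mu\zeta^2/4}=\sum_k\psi_k(\zeta)t^k,\qquad\psi=(2e\alpha_1/k)^{-k/2}\psi_k .$$
Since $G_t^2=g_{2t}$, (8) gives $\|G_t\|_4\le Ce^{\alpha_1|t|^2}$ and $\|G_t\|_2\le Ce^{\alpha_2|t|^2}$. Cauchy's inequality on $|t|^2=k/(2\alpha_1)$ and on $|t|^2=k/(2\alpha_2)$ proves the first two bounds.

By (4), the functional $\varphi\mapsto\int_{\mathbb R}T\varphi\,dr$ is bounded on $\mathcal A_1$. By (9),
$$\int_{\mathbb R}T(G_tG_{t'})\,dr=\sqrt{2\pi/\Gamma}\;e^{\Lambda(t,t')},\qquad\Lambda(t,t')=\frac{(t+t')^2}{2(A_0-\mu)}+b(t^2+t'^2).$$
The coefficients of $\Lambda$ are positive, and $\Lambda(1,1)=2\alpha_0$. Thus $\Lambda/(2\alpha_0tt')$, as a function of $t/t'$, is the generating function of a symmetric random step in $\{-1,0,1\}$. Let $S_k$ be the sum of $k$ independent such steps. Taking the coefficient of $(tt')^k$ gives
$$\int_{\mathbb R}T(\psi_k^2)\,dr=\sqrt{2\pi/\Gamma}\;\frac{(2\alpha_0)^k}{k!}\,\mathbb P(S_k=0).$$
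For even $k$ the characteristic function of $S_k$ is nonnegative. By Fourier inversion, $0$ is then a most probable value, so $\mathbb P(S_k=0)\ge1/(2k+1)$. Stirling's formula yields
$$\int_{\mathbb R}T(\psi^2)\,dr\ge ck^{-3/2}(\alpha_0/\alpha_1)^k .$$
Since $\|\psi^2\|_2\le C$, (4) shows that the region $|r|>C'\sqrt k$ contributes at most half of this lower bound when $C'$ is large. The third bound follows. ∎

**Theorem 5.2.** *Under Assumption R,*
$$\mathcal E_L\ge cL^{-\gamma(\sigma)-\varepsilon},\qquad\mathcal E_L^{\rm real}\ge cL^{-\gamma_{\mathbb R}(\sigma)-\varepsilon}.$$
*The same lower bounds hold for the absolute error on $\mathcal M$.*

*Proof.* Since $\varepsilon$ is arbitrary, we may lose $2\varepsilon$ in the exponent. By monotonicity we may assume that $L$ exceeds a constant. We apply Proposition 5.2 three times. Each time $\eta\le\varepsilon$ is a small constant depending only on $\mathcal J$ and $\varepsilon$, so Assumption R ensures $2L\le e^{\eta^2n/4}$.

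*Step 1: The exponent $1/2$.* For either value of $\kappa$, take $\psi=1$ and $\omega=H_D$, with $D=\lceil\varepsilon'\log L\rceil$. Evaluating at $r=\sqrt D$ gives $\tau\ge e^{-D\cosh\sigma/2}$. By (13), $V\le1+\sqrt{2L}\,3^{D/2}$.

Choose $\varepsilon'$ so small that $\tau/V\ge cL^{-1/2-\varepsilon}$, and then $\eta$ so small that (17) holds. This proves the first bound when $\gamma(\sigma)\ge1/2-\varepsilon$, and the second when $\cosh\sigma\ge2$.

*Step 2: Complex probes with $\gamma(\sigma)\le1/2-\varepsilon$.* Here $\alpha_*=\alpha_0$ and $\alpha_2/\alpha_0\le1-c$. Let $k$ be the least even integer with
$$\varrho:=(\alpha_2/\alpha_1)^k\le L^{-1/2}.$$
Then $k\asymp\log L$, $\varrho\asymp L^{-1/2}$ and $(\alpha_0/\alpha_1)^k=\varrho^{2\gamma}\asymp L^{-\gamma}$.

Take $\psi$ from Lemma 5.1 and put $D=\lfloor\log(1/\varrho)/\log9\rfloor$. Let $\psi_{\rm low}$ be the projection of $\psi$ onto $\operatorname{span}(H_0,\dots,H_{D-1})$, and let $\omega=\psi-\psi_{\rm low}$. By (13), $\|\psi_{\rm low}\|_4\le C\varrho^{1/4}$. Consequently
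$$\|\omega\|_4\le C,\quad\|\omega\|_2\le C\varrho^{1/2},\quad\|\psi\psi_{\rm low}\|_1\le C\varrho,\quad\|\psi\psi_{\rm low}\|_2\le C\varrho^{1/4}.$$

We check that removing $\psi_{\rm low}$ changes $T(\psi^2)$ very little. Expand $\varphi\in\mathcal A_1$ in the basis of Lemma 3.2. Bound the coefficient of index $j$ by $\|\chi_j\|_\infty\|\varphi\|_1$ for $j<K$, and by $\|\varphi\|_2$ otherwise. For every integer $K\ge1$ this gives
$$\|T\varphi\|_\infty\le CK^2\Big(\frac{\alpha_0}{\alpha_1}\Big)^{K/2}\Big[\Big(\frac{\alpha_1}{\alpha_2}\Big)^{K/2}\|\varphi\|_1+\|\varphi\|_2\Big].$$
With $K=3k/2$ we obtain
$$\|T(\psi\psi_{\rm low})\|_\infty\le Ck^2(\alpha_0/\alpha_1)^k(\alpha_2/\alpha_0)^{k/4}.$$
For large $L$ this is less than half the lower bound in Lemma 5.1. Hence $\tau\ge c(\log L)^{-2}L^{-\gamma}$.

Since $D\ge c\log L$, condition (17) holds for small $\eta$. By (16),
$$V\le C+C\sqrt L\,\varrho^{1-2\eta}\le CL^\eta.$$
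Thus $\tau/V\ge cL^{-\gamma-2\varepsilon}$.

*Step 3: Real samples.* Take $\kappa=0$, $D=k=\lceil\log_4L\rceil$ and $\psi=\omega=\zeta^k/((2k)!)^{1/4}$. Then $\|\psi\|_4=1$, and
$$\|\psi\|_2^2=\binom{2k}k^{-1/2}\le Ck^{1/4}L^{-1/2},\qquad\tau=\frac{(2k/(e\cosh\sigma))^k}{\sqrt{(2k)!}}\ge ck^{-1/4}(\cosh\sigma)^{-k}.$$
Again (17) holds for small $\eta$, and (16) gives $V\le Ck^{1/4}L^\eta$. Therefore $\tau/V\ge cL^{-\frac12\log_2\cosh\sigma-2\varepsilon}$. ∎

**Theorem 5.3.** *Under Assumption R, $\mathcal E_L^{\rm det}\ge cL^{-\varepsilon}$.*

*Proof.* We work on $\mathcal M$ with the complexified functionals. Let $k=\lceil\varepsilon'\log(2L)\rceil$, with $\varepsilon'>0$ small. Assumption R lets us assume $n/k\ge e^{1/\varepsilon'}$, so that
$$N:=\binom nk\ge(n/k)^k\ge2L.$$
The monomials $v^S=\prod_{i\in S}v_i$ with $|S|=k$ are orthonormal in $\mathcal F^2$. In their span, consider the polynomials $G$ for which all measurements of $e^{-|v|^2\cosh\sigma/2}G(v)$ vanish. They form a subspace $E$ of dimension at least $N/2$.

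The same monomials are orthonormal for the uniform law on $\{\pm1\}^n$. Hence the squared norm on $E$ of evaluation at a random sign vector has mean $\dim E$. So there are a sign vector $y$ and a unit vector $G\in E$ with $|G(y)|^2\ge N/2$.

At $v=\sqrt{k/n}\,y$, the corresponding element of $\mathcal M$ has modulus at least
$$e^{-k\cosh\sigma/2}(k/n)^{k/2}\sqrt{N/2}\ge e^{-k\cosh\sigma/2}/\sqrt2\ge cL^{-\varepsilon}.$$
The measurements cannot distinguish this element from its negative. ∎

**Remark 5.1.** Theorems 5.4 and 5.5 of [1] put the supremum over inputs inside the expectation. For each realization, $L$ exact probes are $2L$ fixed real functionals. With that ordering, Theorem 5.3 leaves no positive exponent for the relative error on $\mathcal U$ in our range.

**Remark 5.2.** In [1], a small $a$ is used to absorb constants that grow with $n$. This does not rescue the relative rate. Fix $s/n>1/2$ and let $a=t/n$. By (1), $\sigma$ is independent of $n$ and less than $4ts/n$. For small $t$ we get $\sigma<\sigma_c$, however large $s/n$ is.

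### 5.3. Solving a partial differential equation

We return to the original variable $x$ and to the model equation $-\Delta u+u=f$ of [1, §4.1]. Define $\mathcal E_L^{\rm PDE}$ in the same way as $\mathcal E_L$, with $\|u-\hat u\|_\infty$ in place of $\|f-\hat f\|_\infty$ and the same normalization $e_0$.

**Theorem 5.4.** *Under Assumption R, if $a\le1$, then*
$$cn^{-2}L^{-\gamma(\sigma)-\varepsilon}\le\mathcal E_L^{\rm PDE}\le Cn^2L^{-\gamma(\sigma)+\varepsilon}.$$

*Proof.* The solution operator $\mathcal S=(I-\Delta)^{-1}$ is convolution with a probability density. The upper bound follows by taking $\hat u=\mathcal S\hat f$.

For the lower bound we again work on $\mathcal M$, now with $v=\sqrt{2a/\sinh\sigma}\;x$. We have $|G(v)|\le e^{|v|^2/2}$ on $\mathbb C^n$ and $\cosh\sigma>1$. So the elements of $\mathcal M$ extend holomorphically and are uniformly bounded on $\{|\operatorname{Im}v|\le1\}$. Cauchy's inequality gives $\|\partial_{x_i}^pf\|_\infty\le C_p$ on $\mathcal M$, and the same bound holds for $\mathcal Sf$.

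The Landau-Kolmogorov inequality on the line states that $\|y''\|_\infty\le C_p\|y\|_\infty^{1-2/p}\|y^{(p)}\|_\infty^{2/p}$ for integers $p>2$. Apply it to $y=\mathcal S(f-f')$ in each coordinate. Since $f-f'=y-\Delta y$,
$$\|f-f'\|_\infty\le C_p\,n\,\|\mathcal S(f-f')\|_\infty^{1-2/p}\qquad(f,f'\in\mathcal M).$$

Suppose $\hat u$ has expected error at most $\varrho>0$ on $\mathcal M$. From a fixed dense sequence in $\mathcal M$, select the first $\hat f$ that minimizes $\|\mathcal S\hat f-\hat u\|_\infty$ to within $\varrho$. Then $\mathbb E\|\mathcal S(f-\hat f)\|_\infty\le3\varrho$ for all $f\in\mathcal M$. Jensen's inequality and Theorem 5.2 give
$$cL^{-\gamma-\varepsilon/2}\le C_p\,n\,\varrho^{1-2/p}.$$
Taking $p\ge4$ large in terms of $\varepsilon$ finishes the proof. ∎

## 6. Numerical Values of the Exponents

The table evaluates the two formulas for fixed $a$ in the limit $n\to\infty$, where (1) becomes $\sigma\coth\sigma=2s/n$. The third column is the exact exponent for complex probes. The fourth is an upper limit on the exponent for real samples; we do not claim that it is attained.

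| $s/n$ | $\sigma$ | $\gamma$ | $\gamma_{\mathbb R}$ |
|---|---|---|---|
| $0.51$ | $0.245$ | $0.13$ | $0.02$ |
| $0.55$ | $0.553$ | $0.30$ | $0.11$ |
| $0.60$ | $0.790$ | $0.44$ | $0.21$ |
| $0.6232\ldots$ | $\log(1+\sqrt2)$ | $1/2$ | $1/4$ |
| $0.7603\ldots$ | $\log(2+\sqrt3)$ | $1/2$ | $1/2$ |

## 7. Appendix: Proof of Lemma 4.1

(i) Let $S(t)=\frac n2t\coth t+\frac t{4a}$. Then $S(\sigma)=s$. Since $\coth\sigma_d=1+2d/n$, we also have $S(\sigma_d)=(d+\lambda)\sigma_d$. The number $q_d$ minimizes $q\mapsto q^{-d}m_q^2$. Therefore
$$(\log w^2)'(d)=\sigma_d-\frac s{d+\lambda}=\sigma_d\Big(1-\frac{S(\sigma)}{S(\sigma_d)}\Big).$$
The ratio $S(\sigma)/S(t)$ lies between $\sigma/t$ and $(\sigma\coth\sigma)/(t\coth t)$. Both $t$ and $t\coth t$ have positive derivative on $(0,\infty)$. It follows, uniformly in $a$, that $(\log w^2)'(d)$ has the sign of $d_*-d$ and modulus at least $c\,\sigma_d\min\{|\sigma_d-\sigma|,1\}$. In particular $w(d)\le w_*$.

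Let $[d_-,d_+]$ be the real interval on which $|\sigma_d-\sigma|\le\delta$. It lies in $[cn,Cn]$, and on it $|\sigma_d-\sigma|\asymp|d-d_*|/n$. Integration gives
$$w(d)^2\le w_*^2\,e^{-c(d-d_*)^2/n}\qquad(d_-\le d\le d_+).\tag{18}$$
Since $|d_\pm-d_*|\ge cn$, we get $w(d_\pm)^2\le e^{-cn}w_*^2$.

There are at most $Cn$ integers $0\le d<d_-$, and each has $w(d)\le w(d_-)$. For $d>d_+$, the inequality $\sigma_d\ge n/(2(d+n))$ gives
$$w(d)^2\le w(d_+)^2\Big(\frac{d_++n}{d+n}\Big)^{cn}.$$
For large $n$ these terms sum to at most $Cn\,w(d_+)^2$. This proves (i).

(ii) We have $s/(d_*+\lambda)=\sigma$. Concavity of the logarithm gives $(d+\lambda)^s\le(d_*+\lambda)^sq^{d_*-d}$ for all $d\ge0$. Hence, with $\Phi$ as in Lemma 3.1,
$$\|f\|_s\le\frac{m_q}{w_*}\|f\|_{(q)}=\frac{\|\Phi\|_2}{w_*}.$$

(iii) The choice $\Phi=w_*$ gives a real $f\in\mathcal U$ with $f(0)=w_*$, so $e_0\ge w_*$. For the other direction, note that
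$$e_0^2=\sup_x\sum_\beta(|\beta|+\lambda)^{-s}h_\beta(x)^2 .$$
As in [1, Lemma 5.1], the Gamma integral expresses this sum as a positive mixture of the kernels (2). The supremum is therefore attained at $x=0$.

The number $\sum_{|\beta|=d}h_\beta(0)^2$ is the coefficient of $q^d$ in $m_q^2$. It vanishes for odd $d$ and equals $\pi^{-n/2}\binom{n/2+d/2-1}{d/2}$ for even $d$. It is always at most $q_d^{-d}m_{q_d}^2$. For $d\in I$, Stirling's formula improves this to $Cn^{-1/2}q_d^{-d}m_{q_d}^2$. By (i) and (18),
$$e_0^2\le Cn^{-1/2}\sum_{d\in I}w(d)^2+\sum_{d\notin I}w(d)^2\le Cw_*^2 .\qquad∎$$
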